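# Assumption-Lean Discovery after Prediction: How Many Labels Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-prediction inference uses $n$ gold-standard observations to correct an analysis of $N$ machine learning (ML) predictions. The correction is made one parameter at a time, so with noisy predictions it cannot resolve effects smaller than $n^{-1/2}$. We show that this barrier does not apply when the task is to discover effects among $p$ outcomes. We construct a procedure that controls the false discovery proportion in finite samples, for bounded outcomes, any ML model and any dependence between outcomes. In a model with independent outcomes and effects of order $N^{-1/2}$, we then find the exact limiting fraction of outcomes that a valid procedure can discover, and show that ours attains it. This fraction is a staircase in the number of labels. Its steps occur at $n=Np^{-1/2},Np^{-1/4},Np^{-1/6},\dots$, and its heights are determined by Christoffel functions. If the uncorrected analysis happens to be unbiased, about $N/\sqrt p$ labels yield as many discoveries as measuring all $N$ outcomes. For correlated outcomes, the root mean square residual covariance takes the place of $p^{-1/2}$.

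## 1 Introduction

Imputed data are usually analyzed in order to produce a list. A transcriptomic study imputes thousands of genes in an inaccessible tissue and reports those that differ between the sexes. The list is judged by its length and by the proportion of its entries that are false.

Prediction errors can put null genes on this list. Prediction-powered inference (PPI; Angelopoulos et al., 2023a) and post-prediction adaptive inference (PSPA; Miao et al., 2023) prevent this by correcting each estimate with labeled data. Miao et al. motivate PSPA by counting the sex-biased genes that different methods find in GTEx. Their theory, however, concerns the variance of each estimate. It leaves open how many discoveries are possible when nothing is assumed about the ML model.

Variance theory suggests a modest answer. The efficiency bound for the mean of an outcome $Y_j$ is at least $\mathbb E\operatorname{Var}(Y_j\mid Z)/n$, however many unlabeled features $Z$ are available. The labels then serve to verify every gene separately. False discovery control asks for less, since it only requires most of the list to be right. We show that this can be verified with polynomially fewer labels than are needed to test a single gene. The resulting method, post-prediction certification (PPC), has two properties.

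- **Assumption-lean.** Its error guarantee holds in finite samples, for arbitrary predictions and arbitrary unknown dependence between outcomes.
- **Data-adaptive.** In the model of Section 4, it makes asymptotically as many discoveries as any valid procedure. It is told neither the size of the effects nor how true and predicted effects are related.

There are three main results. (i) PPC is valid (Theorem 1). (ii) We determine the exact discovery frontier and prove that PPC attains it (Theorems 2 and 3). (iii) For general correlation structures, we identify the order of the number of labels at which discovery becomes possible (Theorem 4).

Section 2 formulates the problem and explains the idea. Section 3 presents PPC, Section 4 derives the frontier, and Section 5 treats correlated outcomes. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Problem Formulation

Let $Y\in[-1,1]^p$ be the gold-standard outcomes, and let $Z$ collect everything observed on all units. We have $n$ labeled copies of $(Y,Z)$ and $N\ge n$ unlabeled copies of $Z$, drawn independently from one population $P$. A fixed black box returns predictions $\hat f(Z)$, which we clip to $[-1,1]^p$. The true and predicted effects are
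$$\theta_j=\mathbb E Y_j,\qquad \gamma_j=\mathbb E\hat f_j(Z),\qquad j=1,\dots,p .$$
No relation between them is assumed. A procedure returns a set $\mathcal R\subseteq\{1,\dots,p\}$, whose false discovery proportion is
$$\mathrm{FDP}=\frac{\#\{j\in\mathcal R:\theta_j=0\}}{\max(|\mathcal R|,1)}.$$
Fix $\alpha,\eta\in(0,1)$. We call the procedure **valid** if $\Pr(\mathrm{FDP}>\alpha)\le\eta$ for every $P$ and every $\hat f$. Its false discovery rate, $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$, is then at most $\alpha+\eta$.

**Example 1 (Sex-biased expression).** Let a unit be a male–female pair, and let $Y_j$ be their rescaled difference in the expression of gene $j$. Regression adjustment also fits this form. With $d$ bounded regressors $X$, let a unit be $d$ individuals with design matrix $\mathbf X$. Let $\mathbf X^{(j)}$ be $\mathbf X$ with the sex column replaced by the expression of gene $j$. By Cramer's rule, $\mathbb E[\det\mathbf X\det\mathbf X^{(j)}]$ equals $d!\det\mathbb E(XX^{\mathsf T})$ times the least-squares coefficient of sex.

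**Remark 1.** Some tail condition on $Y$ is unavoidable for finite-sample inference on means (Bahadur and Savage, 1956). Boundedness is the only one we use for validity.

For a set $A$ of outcomes, $\operatorname{avg}$ denotes the average over $j\in A$ or over $(j,j')\in A^2$. For a vector $x$ and a matrix $S$, define the power means
$$[x]_m=(\operatorname{avg}|x_j|^m)^{1/m},\qquad [S]_m=(\operatorname{avg}|S_{jj'}|^m)^{1/m}.$$

### 2.1 Example: certifying a list

Suppose the unlabeled data suggest that every gene in $A$ has an effect near $z\ne0$. Whether or not this is true, the proportion of nulls in $A$ is at most $\operatorname{avg}(1-\theta_j/z)^2$. Given two independent unbiased estimates of $\theta$, this bound is estimated without bias by
$$\operatorname{avg}\,(1-\hat\theta_j^{(1)}/z)(1-\hat\theta_j^{(2)}/z).$$
Suppose the suggestion is correct, the genes are independent, and each estimate has variance $e^2$. Then this statistic has mean zero and variance $e^4/(z^4|A|)$. It certifies the list as soon as $e^2\ll z^2\sqrt{|A|}$, whereas testing one gene requires $e^2\lesssim z^2$.

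When the effects in $A$ differ, polynomials of higher degree give better bounds and need more labels. We will show that, in the model of Section 4, no method improves on such polynomial bounds.

### 2.2 Related work

PPI, PPI++ (Angelopoulos et al., 2023b) and PSPA use the augmentation idea of Robins et al. (1994). Later work improves efficiency by recalibrating the predictions (Ji et al., 2025; van der Laan and van der Laan, 2026). All of these methods are subject to the efficiency bound for each parameter.

Other methods share information across parameters. MTAG (Turley et al., 2018) does so under a model linking the effects on different traits. Li and Ignatiadis (2025) shrink prediction-powered estimates to reduce total squared error. Armstrong et al. (2022) use moment bounds to construct intervals with average coverage. Kania et al. (2026) study how black-box predictions help in a high-dimensional test.

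Side information is widely used in multiple testing (Genovese et al., 2006; Lei and Fithian, 2018; Cai et al., 2019), with the local false discovery rate oracle of Sun and Cai (2007) as the benchmark. Adding up bounds on the number of nulls in several sets is a device from post hoc inference (Goeman and Solari, 2011; Durand et al., 2020).

The closest earlier work concerns counting non-null effects (Jin, 2008; Carpentier and Verzelen, 2019; Brennan et al., 2020). Brennan et al. show that counting can be much cheaper than individual detection, for independent statistics with known noise distributions. Their fourth-power law for two-point Gaussian mixtures corresponds to the first step of our staircase. The same exponent governs honest confidence balls (Li, 1989). Our contribution is the whole staircase with exact heights, for lists built from predictions, together with a procedure that attains it and remains valid under unknown dependence.

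Several tools are borrowed. Unbiased polynomial estimation paired with moment-matching lower bounds appears in Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2020). The link between Christoffel functions and maximal point masses is classical (Akhiezer, 1965). Efron (2010) emphasized the root mean square correlation as a measure of dependence between genes.

## 3 PPC for assumption-lean and data-adaptive discovery

### 3.1 The PPC procedure

**Splitting the data.** Set aside $n_c$ labeled units and two disjoint groups of $N_c\ge n_c$ unlabeled units. The remaining units form the *ranking sample*. On it, compute the average prediction $\hat\gamma_j$ over all units, and the PSPA estimate
$$\hat\theta_j=\bar Y_j+\omega_j(\bar f_j^{\,\rm unlab}-\bar f_j^{\,\rm lab}).$$
Here $\omega_j$ is the sample slope of $Y_j$ on $\hat f_j$ times the unlabeled fraction of the ranking sample, clipped to $[-1,1]$. Set it to zero if the slope is undefined.

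Divide the first unlabeled group into $n_c$ equal blocks. Here and below, remainders are discarded. Let $\bar f_{(i)}$ be the mean prediction in block $i$. For the labeled units set aside, put
$$D_i=Y_i+\operatorname{diag}(\omega)\{\bar f_{(i)}-\hat f(Z_i)\}.$$
Given the ranking sample, the $D_i$ are i.i.d. in $[-3,3]^p$ with mean $\theta$. Write $\Sigma$ for their covariance matrix and $\Sigma'$ for that of $\hat f(Z)$.

**Bounding the dependence.** Fix a set $A$, an order $k\ge1$ and $\varepsilon\in(0,1)$. Divide an i.i.d. sample in $[-3,3]^A$ into $2k$ folds of size $b\ge2$. Let the folds have means $\bar x^{(i)}$ and unbiased sample covariance matrices $\hat S^{(i)}$. Define
$$W=\operatorname{avg}\prod_{i=1}^{2k}\hat S^{(i)}_{jj'},\qquad T=\operatorname{avg}\prod_{i=1}^{2k}\bar x_j^{(i)},$$
$$v_k=\max\Big\{(2W)^{1/(2k)},\ \frac{864k}{b\varepsilon}\Big\},\qquad 
a_k=\max\Big\{(2|T|)^{1/(2k)},\ 4^k\sqrt{\frac{2kv_k}{b\varepsilon}}\Big\}.\tag{1}$$
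The Schur product theorem gives $W\ge0$. Lemma 1 shows that $v_k$ and $a_k$ are upper confidence bounds for the $2k$-th power means of the covariance matrix and of the mean vector.

Compute $v_k$, $a_k$ and $a_{2k}$ from the $D_i$. Let $v'$ be the quantity $v_1$ computed from the predictions in the second unlabeled group.

**Estimating moments across outcomes.** Fix a second order $K\ge1$. Let $\bar D^{(i)}$ be the means of $2k$ folds of the $D_i$, each of size $b$. Let $\bar f^{(i)}$ be the mean predictions in $2K$ folds of the second unlabeled group, each of size $b'$. Let $\bar f$ be the mean over that whole group. For $0\le l\le2k$ and $0\le m\le2K$, estimate $M_{lm}=\operatorname{avg}\theta_j^l\gamma_j^m$ by
$$\hat M_{lm}=\operatorname{avg}\prod_{i=1}^{l}\bar D_j^{(i)}\prod_{i=1}^{m}\bar f_j^{(i)} .$$
Put $e=\sqrt{v_k/b}$ and $\Gamma=\max_j|\bar f_j|+\sqrt{2\log(2p/\varepsilon)/N_c}+1/\sqrt{b'}$. Define margins $\Delta_{lm}\ge0$ by
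$$\Delta_{lm}^2=\frac{(2k+1)(2K+1)}{\varepsilon}\,\Gamma^{2m}\Big\{l\,e^2(a_k+e)^{2l-2}+m\,a_{2k}^{2l}\,v'\Big\}.\tag{2}$$

**Bounding the proportion of nulls.** Consider the sums of squares $q(x,y)=\sum_{l\le2k,\,m\le2K}c_{lm}x^ly^m$ that satisfy $q(0,y)\equiv1$. Set
$$\bar\lambda_{k,K}(A)=\max\Big\{0,\ \inf_q\sum_{l,m}\big(c_{lm}\hat M_{lm}+|c_{lm}|\Delta_{lm}\big)\Big\}.\tag{3}$$
The infimum is a semidefinite program whose size depends only on $k$ and $K$.

> **Algorithm 1 (PPC).**
>
> 1. Let $u_j\in(0,1]^2$ be the pair of ranks of $\hat\gamma_j$ and $\hat\theta_j$, divided by $p$. Break ties by index.
> 2. For each integer $0\le h\le\log_2p$, partition the outcomes according to the dyadic square of side $2^{-h}$ containing $u_j$. Call this partition $\mathcal A_h$.
> 3. For $A\in\mathcal A_h$, let $\bar\lambda(A)$ be the minimum of $1$ and the values (3) over $k\le n_c/8$ and $K\le N_c/4$. Use $\varepsilon=\eta\,8^{-h-1}2^{-k-K-1}$.
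> 4. For each $h$, sort the cells by increasing $\bar\lambda(A)$. Take the union of the longest initial segment with $\sum|A|\{\bar\lambda(A)-\alpha\}\le0$.
>
> **Output:** the largest of these unions.

The **signed version** uses only $k=K=1$ and $q=(1-cx)^2$. It evaluates (3) separately over $c>0$ and $c<0$, and assigns to all outcomes in the cell the sign that gives the smaller value. A signed discovery is false if $\theta_j$ is zero or has the opposite sign.

### 3.2 Theoretical guarantee

**Theorem 1 (Validity).** *For every $P$, every $\hat f$ and all sample sizes, PPC satisfies $\Pr(\mathrm{FDP}>\alpha)\le\eta$. The signed version satisfies the same bound for the proportion of false signed discoveries. Both statements hold for any weights $\omega\in[-1,1]^p$ determined by the ranking sample.*

The proof is in Appendix A.1.

## 4 Relationship with the oracle: the discovery frontier

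Validity is required at every population. To measure power, we use a random-effects model in which the relation between true and predicted effects is arbitrary.

- **(C1)** $(\theta_j,\gamma_j)=N^{-1/2}(t_j,s_j)$, where the $(t_j,s_j)$ are i.i.d. from a compactly supported law $G$. The features $Z$ consist of the predictions. Given the effects, the pairs $(Y_j,\hat f_j)\in\{-1,1\}^2$ are independent across $j$, and for a fixed $|r|<1$,
$$\Pr(Y_j=y,\hat f_j=f)=\tfrac14(1+\theta_jy+\gamma_jf+ryf).$$
- **(C2)** $p\to\infty$ and $\sqrt p\le n\le N$. Moreover $n/N\to\rho$ and $n/N=p^{-\beta+o(1)}$, where $\beta\ge0$ and $\beta\notin\{\frac12,\frac14,\frac16,\dots\}$.
- **(C3)** PPC uses $n_c=\lceil n/\log p\rceil$ and $N_c=\lceil N/\log p\rceil$.

Effects of order $N^{-1/2}$ are those at the resolution of a fully labeled study. The constant $r$ is the limiting correlation between an outcome and its prediction.

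### 4.1 The frontier

Let $(t,s)\sim G$, and let $\xi_1,\xi_2$ be independent standard normal variables. In the limit, the data on one outcome amount to
$$g_1=s+\frac{\xi_1}{\sqrt{1+\rho}},\qquad g_2=t+r(g_1-s)+\sqrt{\frac{1-r^2}{\rho}}\,\xi_2 .$$
Put $g=(g_1,g_2)$ if $\rho>0$, and $g=g_1$ if $\rho=0$.

For a compactly supported law $H$ on $\mathbb R$, the Christoffel function at zero is
$$\lambda_k(H)=\inf\Big\{\int Q^2\,dH:\ Q\text{ a polynomial},\ \deg Q\le k,\ Q(0)=1\Big\}.$$
It decreases from $\lambda_0(H)=1$ to $H(\{0\})$ as $k\to\infty$. Let $G_s$ be the law of $t$ given $s$. Define the *certifiable local false discovery rate*
$$\ell=\begin{cases}\mathbb E\{\lambda_k(G_s)\mid g\},\quad k=\lfloor1/(2\beta)\rfloor,&\beta>0,\\[2pt]
\Pr(t=0\mid g),&\beta=0,\end{cases}\tag{4}$$
and the frontier
$$\Pi_\ell(\alpha)=\max\big\{\mathbb E\varphi(g):\ 0\le\varphi\le1,\ \mathbb E[\varphi(g)(\ell-\alpha)]\le0\big\}.$$
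With $\ell=\Pr(t=0\mid g)$, this is the fraction of outcomes discovered by an oracle that knows $G$ and need only control errors under $G$.

**Theorem 2 (PPC attains the frontier).** *Under (C1)–(C3), if $\alpha\ne\operatorname{ess\,inf}\ell$, then PPC satisfies*
$$|\mathcal R|/p\ \ge\ \Pi_\ell(\alpha)-o_P(1).$$

**Theorem 3 (No valid procedure exceeds it).** *Assume (C1) and (C2), and let $x>\Pi_\ell(\alpha)$. Every valid procedure satisfies*
$$\limsup\Pr(|\mathcal R|\ge xp)\le\eta .$$
*Every procedure with $\mathrm{FDR}\le\alpha$ at all populations satisfies $\limsup\Pr(|\mathcal R|\ge xp)<1$. The procedures may be randomized and may be designed with knowledge of $G$ and $r$.*

The proofs are in Appendices A.2 and A.3. The reason for (4) is that the labels reveal the conditional moments of $t$ given $s$ of all orders below $1/(2\beta)$, and no others. A valid procedure must allow for the largest null mass compatible with those moments, which is $\lambda_k(G_s)$.

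For $\beta>1/2$ we have $\ell=1$, and the frontier is zero. For $\beta=0$, which includes a fixed labeled fraction, the oracle is attained. Whenever $\rho=0$, the frontier does not involve $r$, the quantity that determines the variance reduction of PSPA. It depends only on how the two sets of effects are related across outcomes.

Testing outcome by outcome misses the entire staircase.

**Proposition 1.** *Assume (C1), $p\to\infty$ and $n/N\to0$. Let $P_j$ be computed from the data on outcome $j$, with $\Pr(P_j\le y)\le y+o(1)$ uniformly whenever $\theta_j=0$. The weighted Benjamini–Hochberg procedure at level $\alpha$ makes $o_P(p)$ discoveries. This holds for any nonnegative weights that average one and are functions of the effects $(\theta,\gamma)$.*

### 4.2 Examples

**Example 2 (The uncorrected analysis is unbiased).** Suppose $t$ is a function of $s$. Then $\lambda_1(G_s)=\mathbf 1\{t=0\}$, so PPC matches the oracle throughout $\beta<1/2$, while the frontier is zero for $\beta>1/2$. If $t=s$ and $\rho=0$, then $g=t+\xi_1$, which is also the limit of the standardized mean of $N$ gold-standard outcomes. Thus, for any small $c>0$, a total of $Np^{-1/2+c}$ labels gives the same limiting fraction of discoveries as an oracle analysis of $N$ measured outcomes. The guarantee of Theorem 1 does not rely on $t=s$.

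**Example 3 (Infinitely many steps).** Suppose $t=2sU$, with $U$ uniform on $[0,1]$ and independent of $s$, and $0<\Pr(s=0)<1$. Expansion in Legendre polynomials gives $\lambda_k(G_s)=(k+1)^{-2}$ for $s\neq0$. Hence
$$\ell=\Pr(s=0\mid g)+\frac{\Pr(s\ne0\mid g)}{(k+1)^2}.$$
At $\alpha=0.1$ the frontier is zero for $k\le2$ and positive for $k\ge3$. Discovery therefore begins at $n\approx Np^{-1/6}$.

## 5 Extension to correlated outcomes

We now drop (C1)–(C3) and consider arbitrary sequences of populations with $n,p\to\infty$ and $|\theta_j|,|\gamma_j|\le\delta$. Power means in this section run over all $p$ outcomes. Let $\Sigma^\circ=\mathbb E\operatorname{Cov}(Y\mid Z)$.

**Theorem 4.**

*(a) Suppose the empirical law of $(\theta_j,\gamma_j)/\delta$ converges to $G$, and each part of the sample split has a fixed positive share. Suppose that, for a fixed $k\ge1$,*
$$N\delta^2\to\infty,\qquad n\delta\to\infty,\qquad [\Sigma]_{2k}=o_P(n\delta^2).$$
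*Put $g=s$ and $\ell=\lambda_k(G_s)$. If $\alpha\ne\operatorname{ess\,inf}\ell$, then PPC satisfies $|\mathcal R|/p\ge\Pi_\ell(\alpha)-o_P(1)$. For $k=1$, so does the signed version.*

*(b) Suppose that either $n\delta\to0$, or*
$$n\delta^2=o([\Sigma^\circ]_2),\qquad n[\Sigma^\circ]_2\ge\log n,\qquad \min_j\frac1p\sum_{j'}(\Sigma^\circ_{jj'})^2\ge c\,[\Sigma^\circ]_2^2$$
*for a fixed $c>0$. Then every signed procedure with $\mathrm{FDR}\le\alpha$ at all populations satisfies $\limsup\Pr(|\mathcal R|\ge xp)\le2\alpha$ for each $x>0$.*

The proof is in Appendix A.5. The last condition in (b) says that no row of $\Sigma^\circ$ is much smaller than the average row.

To compare the two parts, take $\hat f=\mathbb E(Y\mid Z)$, $\omega=1$ and $G(t\ne0)>0$. Then $t=s$ and $[\Sigma]_2\le[\Sigma^\circ]_2+O(n/N)$. Under the stated side conditions, the threshold for signed discovery is therefore
$$n\ \asymp\ \frac{[\Sigma^\circ]_2}{\delta^2}+\frac1\delta .$$
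The root mean square of all residual covariances replaces the residual variance in the usual sample size formula.

## 6 Discussion

Labels can be used to correct each estimate or to verify a list as a whole. For discovery, the second use can need fewer labels by a factor approaching $\sqrt p$, and it requires no assumption on the predictions. The guarantee concerns the list. When $n/N\to0$, the labels say almost nothing about any particular member.

Our power results concern a positive fraction of the outcomes. When effects are sparse, one can first screen outcomes with the ranking sample. Theorem 1 continues to hold, with $p$ the number retained.

The results have three limitations. First, the margins (2) come from Chebyshev's inequality and are very conservative, so we do not claim a numerical gain at the sample sizes of GTEx. Second, we have not described the transitions at $\beta=1/(2k)$. Third, the exact frontier is proved for independent binary outcomes. Under general dependence, only the location of the first step has a matching lower bound.

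## Appendix: Proofs

### A.1 Proof of Theorem 1

For a vector $\mu$, a matrix $S$ and $l\le2k$, put $a=[\mu]_{2k}$ and $e_0^2=[S]_{2k}/b$. The binomial theorem and Hölder's inequality give
$$\operatorname{avg}\big|(\mu_j\mu_{j'}+S_{jj'}/b)^l-(\mu_j\mu_{j'})^l\big|\le(a^2+e_0^2)^l-a^{2l}\le l\,e_0^2(a+e_0)^{2l-2}.\tag{5}$$

**Lemma 1.** *Let the sample in (1) have mean $\mu$ and covariance $S$. With probability at least $1-2\varepsilon$, both $[S]_{2k}\le v_k$ and $[\mu]_{2k}\le a_k$. For fixed $k$ and $\varepsilon$,*
$$v_k=O_P([S]_{2k}+b^{-1}),\qquad a_k=O_P\big([\mu]_{2k}+\sqrt{[S]_{2k}/b}+b^{-1}\big).$$

*Proof.* Write $v=[S]_{2k}$. Independence of the folds gives $\mathbb EW=v^{2k}$.

In each fold, form $b_0=\lfloor b/2\rfloor\ge b/3$ disjoint pairs and take the differences $\zeta=(x-x')/\sqrt2$. These satisfy $\mathbb E\zeta\zeta^{\mathsf T}=S$ and $|\zeta_j\zeta_{j'}|\le18$. Let $\tilde W$ be $W$ with each $\hat S^{(i)}$ replaced by the average of $\zeta\zeta^{\mathsf T}$ in fold $i$. Averaging $\tilde W$ over permutations within folds gives $W$, so $\operatorname{Var}W\le\operatorname{Var}\tilde W$.

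The statistic $\tilde W$ is the average, over all choices of one difference from each fold, of
$$\Psi=\Big(\operatorname{avg}_j\prod_{i=1}^{2k}\zeta_j^{(i)}\Big)^2 .$$
For $J\subseteq\{1,\dots,2k\}$,
$$0\le\mathbb E(\Psi\mid\zeta^{(i)},i\in J)=\operatorname{avg}\,S_{jj'}^{2k-|J|}\prod_{i\in J}\zeta^{(i)}_j\zeta^{(i)}_{j'}\le18^{|J|}v^{2k-|J|}.$$
This conditional expectation has mean $v^{2k}$, so its second moment is at most $18^{|J|}v^{4k-|J|}$. Two choices agree exactly on the folds in $J$ with frequency at most $b_0^{-|J|}$. Hence, for $v>0$,
$$\operatorname{Var}W\le v^{4k}\big\{(1+54/(bv))^{2k}-1\big\}.$$
If $v\ge864k/(b\varepsilon)$, the term in braces is at most $\exp(\varepsilon/8)-1\le\varepsilon/4$. Chebyshev's inequality then gives $2W\ge v^{2k}$ with probability at least $1-\varepsilon$. For smaller $v$, the bound $v\le v_k$ holds by definition.

Next, $\mathbb ET=a^{2k}$, and (5) with $l=2k$ bounds $\operatorname{Var}T$. Put $c=\sqrt{2k/\varepsilon}$. With probability at least $1-\varepsilon$,
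$$a^{2k}\le|T|+c\,e_0(a+e_0)^{2k-1}.$$
If $a\ge4^kce_0$, the last term is at most $a^{2k}/2$. Therefore $a\le\max\{(2|T|)^{1/(2k)},4^kce_0\}$, which is at most $a_k$ when $v\le v_k$.

The $O_P$ statements follow from Markov's inequality, since $\mathbb EW=v^{2k}$ and $\mathbb ET^2\le(a^2+e_0^2)^{2k}$. ∎

*Proof of Theorem 1.* Condition on the ranking sample, and fix $A$, $k$ and $K$. Independence of the folds gives $\mathbb E\hat M_{lm}=M_{lm}$ and
$$\operatorname{Var}\hat M_{lm}=\operatorname{avg}\Big\{\Big(\theta_j\theta_{j'}+\frac{\Sigma_{jj'}}b\Big)^l\Big(\gamma_j\gamma_{j'}+\frac{\Sigma'_{jj'}}{b'}\Big)^m-(\theta_j\theta_{j'})^l(\gamma_j\gamma_{j'})^m\Big\}.$$
Let $\Gamma_0=\max_j|\gamma_j|+1/\sqrt{b'}$ and $e_0^2=[\Sigma]_{2k}/b$. The factor $(\gamma_j\gamma_{j'}+\Sigma'_{jj'}/b')^m$ has absolute value at most $\Gamma_0^{2m}$. It differs from $(\gamma_j\gamma_{j'})^m$ by at most $m\Gamma_0^{2m}|\Sigma'_{jj'}|$. By (5) and the Cauchy–Schwarz inequality,
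$$\operatorname{Var}\hat M_{lm}\le\Gamma_0^{2m}\Big\{l\,e_0^2([\theta]_{2k}+e_0)^{2l-2}+m[\theta]_{4k}^{2l}[\Sigma']_2\Big\}.\tag{6}$$

The three applications of Lemma 1 fail with total probability at most $6\varepsilon$. Hoeffding's inequality gives $\Pr(\Gamma<\Gamma_0)\le\varepsilon$. Chebyshev's inequality, applied with (6) to all $(2k+1)(2K+1)$ moments, costs another $\varepsilon$. So, with probability at least $1-8\varepsilon$, we have $|\hat M_{lm}-M_{lm}|\le\Delta_{lm}$ for all $l,m$. On this event, every admissible $q$ satisfies
$$\frac{\#\{j\in A:\theta_j=0\}}{|A|}\le\operatorname{avg}q(\theta_j,\gamma_j)\le\sum_{l,m}(c_{lm}\hat M_{lm}+|c_{lm}|\Delta_{lm}).$$

The total failure probability is at most $\sum_{h\ge0}\sum_{k,K\ge1}4^h\,\eta\,8^{-h}2^{-k-K-1}=\eta$. Outside the failure event, every union in Step 4 has $\mathrm{FDP}\le\alpha$. The signed case is identical, because $(1-c\theta_j)^2\ge1$ whenever $c\theta_j\le0$. ∎

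### A.2 Proof of Theorem 2

For $0<x\le1$, let $L_\ell(x)=\min\{\mathbb E(\varphi\ell)/x:0\le\varphi\le1,\ \mathbb E\varphi=x\}$. This is the mean of the lowest fraction $x$ of the distribution of $\ell$. It is continuous and nondecreasing, and strictly increasing wherever it exceeds $\operatorname{ess\,inf}\ell$. Also,
$$x>\Pi_\ell(\alpha)\iff L_\ell(x)>\alpha .\tag{7}$$
Thus $\Pi_\ell$ is continuous at every $\alpha\ne\operatorname{ess\,inf}\ell$.

**Lemma 2.** *Let $(t_j,s_j)=(\theta_j,\gamma_j)/\delta$ be uniformly bounded. Let $\hat g_j$ be either $\hat\gamma_j/\delta$ or $(\hat\gamma_j,\hat\theta_j)/\delta$. Suppose the empirical law of $(t_j,s_j,\hat g_j)$ converges weakly, in probability, to the law of $(t,s,g)$.*

*Let $Q_1,\dots,Q_I$ be polynomials of degrees at most $(k,K)$ with $Q_i(0,\cdot)\equiv1$. Let $\varphi_i\ge0$ satisfy $\varphi=\sum_i\varphi_i\le1$ and*
$$\sum_i\mathbb E\big[\varphi_i(g)\{Q_i(t,s)^2-\alpha\}\big]<0.\tag{8}$$
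*Suppose that, at orders $(k,K)$, for every monomial $t^ls^m$ occurring in some $Q_i^2$ and all fixed $h$ and $c>0$,*
$$\max_{A\in\mathcal A_h,\ |A|\ge cp}\big(|\hat M_{lm}-M_{lm}|+\Delta_{lm}\big)=o_P(\delta^{l+m}).\tag{9}$$
*Then $|\mathcal R|/p\ge\mathbb E\varphi(g)-o_P(1)$.*

*Proof.* By the subsequence criterion, we may assume that all these convergences hold almost surely, and fix a realization. Along a further subsequence, the empirical law of $(t_j,s_j,\hat g_j,u_j)$ converges to the law of some $(t,s,g,u)$. Each coordinate of $u$ is uniform. Each coordinate of $g$ is comonotone with the corresponding coordinate of $u$, so $g$ is almost surely a function of $u$.

For a dyadic square $B$ of side $2^{-h}$ and positive probability, put $\varphi_{iB}=\mathbb E\{\varphi_i(g)\mid u\in B\}$. By martingale convergence, for all large $h$, inequality (8) persists when $\varphi_i(g)$ is replaced by $\varphi_{iB}$ on $\{u\in B\}$.

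The cell $A_B$ corresponding to $B$ satisfies $|A_B|/p\to\Pr(u\in B)$. Taking $q(x,y)=Q_i(x/\delta,y/\delta)^2$ in (3) and using (9) gives
$$\limsup\bar\lambda(A_B)\le\min_i\mathbb E(Q_i^2\mid u\in B).$$
Hence the weights $\varphi_B=\sum_i\varphi_{iB}\in[0,1]$ eventually satisfy $\sum_B\varphi_B|A_B|\{\bar\lambda(A_B)-\alpha\}<0$. They also satisfy $\sum_B\varphi_B|A_B|/p\to\mathbb E\varphi$.

Move this fractional mass to the cells with the smallest $\bar\lambda$, and discard the last cell if it is only partly filled. Neither operation increases the weighted average of $\bar\lambda$. The result is feasible in Step 4 and has lost at most $p2^{-h}+1$ outcomes. Since $h$ can be arbitrarily large, the lemma follows. ∎

*Proof of Theorem 2.* Put $\delta=N^{-1/2}$. The ranking sample contains a fraction $1-o(1)$ of each sample, and outcomes are i.i.d. under (C1). The central limit theorem and the law of large numbers give the convergence required in Lemma 2, with $g$ as in Section 4.1.

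We next verify (9) for any fixed $k\ge1$ and $K$ with $2k\beta<1$. Given the effects and the ranking sample, $\Sigma$ and $\Sigma'$ are diagonal with bounded entries. On a cell of size at least $cp$, their $m$-th power means are therefore $O(p^{-1/m})$. All fold sizes are at least $p^{1/2-o(1)}$. By Lemma 1 and Hoeffding's inequality, with probability tending to one,
$$\frac{e^2}{\delta^2}\le p^{\beta-\frac1{2k}+o(1)},\qquad \frac{a_k+\Gamma}{\delta}\le p^{o(1)},$$
$$\frac{a_{2k}^2}{\delta^2}\le p^{o(1)}\big(1+p^{\beta-\frac1{4k}}\big),\qquad v'\le p^{-\frac12+o(1)}.$$
Substituting into (2) gives
$$\Delta_{lm}^2/\delta^{2(l+m)}\le p^{o(1)}\big(p^{\beta-1/(2k)}+p^{-1/2}+p^{2k\beta-1}\big)\to0 .$$
The population quantities in (6) obey the same bounds, so (9) holds.

It remains to choose a polynomial. If $\Pi_\ell(\alpha)=0$ there is nothing to prove. Otherwise, take $\alpha'<\alpha$ close to $\alpha$, and let $\varphi$ attain $\Pi_\ell(\alpha')>0$.

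If $\beta=0$, take $Q=(1-t^2/C^2)^i$, where $|t|\le C$ under $G$. As $i\to\infty$, $Q^2$ converges boundedly to $\mathbf 1\{t=0\}$. So (8) holds for large $i$.

If $\beta>0$, let $k=\lfloor1/(2\beta)\rfloor$. The infimum defining $\lambda_k(G_s)$ may be taken over polynomials with rational coefficients. Hence there are simple functions $c_i(s)$ for which $Q=1+\sum_{i=1}^kc_i(s)t^i$ satisfies
$$\mathbb E\big\{\mathbb E(Q^2\mid s)-\lambda_k(G_s)\big\}<(\alpha-\alpha')\mathbb E\varphi .$$
Since $s$ is bounded, polynomials in $s$ are dense in $L^2$, and we may take the $c_i$ to be polynomials. The quantity in braces is nonnegative, and $t$ is independent of $g$ given $s$. Therefore
$$\mathbb E[\varphi(Q^2-\alpha)]<\mathbb E[\varphi(\ell-\alpha')]\le0 .$$

In both cases, Lemma 2 gives $|\mathcal R|/p\ge\Pi_\ell(\alpha')-o_P(1)$. Let $\alpha'\uparrow\alpha$. ∎

### A.3 Proof of Theorem 3

We may assume $x\le1$. Put $\delta=N^{-1/2}$ and fix a small $\varepsilon>0$. We construct a law $G'$ that the data cannot distinguish from $G$ and that has nearly the largest possible null mass. If $\beta=0$, take $G'=G$ and go to Step 3. Otherwise let $k=\lfloor1/(2\beta)\rfloor$.

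**Step 1: moving mass to zero.** If $G_s$ is supported on at most $k$ points, then $\lambda_k(G_s)=G_s(\{0\})$, and we put $G'_s=G_s$. Otherwise, consider the linear functional
$$\mathcal L(Q)=\int Q\,dG_s-(1-\varepsilon)\lambda_k(G_s)Q(0).$$
For nonzero $Q$ of degree at most $k$, we have $\mathcal L(Q^2)\ge\varepsilon\int Q^2dG_s>0$. So $\langle Q_1,Q_2\rangle=\mathcal L(Q_1Q_2)$ is an inner product on these polynomials.

Define a self-adjoint operator $J$ on this space by $\langle JQ_1,Q_2\rangle=\mathcal L(tQ_1Q_2)$. Then $J^i1=t^i$ for $i\le k$, and hence $\langle J^l1,1\rangle=\mathcal L(t^l)$ for $l\le2k+1$. The spectral measure of $J$ at the vector $1$ is thus a finitely supported positive measure that agrees with $\mathcal L$ up to degree $2k+1$. This is the usual Gaussian quadrature construction.

Add mass $(1-\varepsilon)\lambda_k(G_s)$ at zero, and call the result $G_s'$. It is a probability law with the same first $2k+1$ moments as $G_s$, and it depends measurably on $s$.

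Choose $C$ so large that $|t|\le C$ under $G$, and that $G'_s$ is supported in $[-C,C]$ outside a set of $s$ of probability at most $\varepsilon$. On that set, reset $G'_s=G_s$. Let $G'$ have these conditional laws and the same marginal law of $s$ as $G$.

**Step 2: the two models are indistinguishable.** Fix $s$, and write $\pi_t(y,f)=(1+\delta ty+\delta sf+ryf)/4$. For $t,t',t_0\in[-C,C]$ and large $N$,
$$\sum_{y,f}\frac{\pi_t\pi_{t'}}{\pi_{t_0}}=1+\delta^2I(t-t_0)(t'-t_0),\qquad I=\sum_{y,f}\frac1{16\pi_{t_0}}\le\frac2{1-|r|}.\tag{10}$$
Let $\mu=\int\pi_t^{\otimes n}dG_s(t)$, and define $\mu'$ from $G'_s$ in the same way. By (10) and moment matching,
$$\sum\frac{(\mu-\mu')^2}{\pi_{t_0}^{\otimes n}}=\sum_{l\ge2k+2}\binom nl(\delta^2I)^l\Big\{\int(t-t_0)^l\,d(G_s-G'_s)\Big\}^2=O\big((n/N)^{2k+2}\big),$$
uniformly in $s$ and $t_0$.

Jensen's inequality gives $1/\mu\le\int(1/\pi_{t_0}^{\otimes n})\,dG_s(t_0)$. So the same bound holds for $\sum(\mu-\mu')^2/\mu$, and therefore for the squared Hellinger distance between $\mu$ and $\mu'$. The unlabeled data depend only on $s$. Summing over the independent outcomes, the squared Hellinger distance between the laws of all the data under $G$ and $G'$ is
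$$O\big(p(n/N)^{2k+2}\big)\le p^{1-(2k+2)\beta+o(1)}\to0 .$$
It therefore suffices to bound $\Pr(|\mathcal R|\ge xp)$ under $G'$.

**Step 3: long lists contain too many nulls under $G'$.** Given the data and any auxiliary randomization, the indicators $\mathbf 1\{t_j=0\}$ are independent. Call their conditional means $\ell_j$. The number of nulls in $\mathcal R$ is then $\sum_{j\in\mathcal R}\ell_j+O_P(\sqrt p)$.

Expand the log-likelihood ratio of one outcome's data at $(t,s)$ against $(0,0)$ to second order. Uniformly on compact sets, the remainder is $O(N\delta^3)=o(1)$. The linear and quadratic terms converge to those of the Gaussian experiment that observes $g$. When $\rho=0$, the labeled terms are $o_P(1)$. By Bayes' formula, the i.i.d. variables $\ell_j$ converge in law to $\ell'=\Pr_{G'}(t=0\mid g)$.

By construction, $\mathbb E(\ell-\ell')_+\le2\varepsilon$. The average of $\ell_j$ over a set of size at least $xp$ is at least the average of the $\lceil xp\rceil$ smallest values. Thus, on $\{|\mathcal R|\ge xp\}$,
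$$\mathrm{FDP}\ge L_{\ell'}(x)-o_P(1)\ge L_\ell(x)-2\varepsilon/x-o_P(1).$$
By (7), $L_\ell(x)-2\varepsilon/x>\alpha$ for small $\varepsilon$. An error guarantee that holds at every population also holds after averaging over effects drawn from $G'$. Validity therefore gives $\limsup\Pr(|\mathcal R|\ge xp)\le\eta$. FDR control gives the upper bound $\alpha/\{L_\ell(x)-2\varepsilon/x\}<1$. ∎

### A.4 Proof of Proposition 1

Condition on the effects, and let $w_j$ be the weights. By (10), replacing $t_j$ by zero changes the law of the data on outcome $j$ by $O(\sqrt{n/N})$ in total variation. Thus $\Pr(P_j\le\alpha w_jy)\le\alpha w_jy+o(1)$. Independence across outcomes and monotonicity in $y$ give
$$p^{-1}\#\{j:P_j\le\alpha w_jy\}\le\alpha y+o_P(1)$$
uniformly over $y\in[0,1]$. At $y=|\mathcal R|/p$, the left side is at least $y$. Hence $(1-\alpha)|\mathcal R|/p=o_P(1)$. ∎

### A.5 Proof of Theorem 4

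**(a)** We have $\mathbb E\operatorname{avg}(\hat\gamma_j-\gamma_j)^2=O(1/N)=o(\delta^2)$. So the empirical law in Lemma 2 converges, with $g=s$.

On a cell of size at least $cp$, the $2k$-th power mean of $\Sigma$ is at most $c^{-1/k}$ times its value over all outcomes. Lemma 1 gives $e^2=O_P([\Sigma]_{2k}/n+n^{-2})=o_P(\delta^2)$ and $a_k=O_P(\delta)$. By (2) and (6), condition (9) holds for $m=0$ and $l\le2k$.

Take $\alpha'<\alpha$ and $\varphi$ as in Appendix A.2. Enumerate the polynomials $Q_i(t)$ of degree at most $k$ with rational coefficients and $Q_i(0)=1$. Let $E_i$ be the set of $s$ for which $i$ is the first index with
$$\int Q_i^2\,dG_s<\lambda_k(G_s)+(\alpha-\alpha')/2 .$$
The functions $\varphi_i=\varphi\mathbf 1_{E_i}$, $i\le I$, satisfy (8) for all large $I$. Apply Lemma 2, and then let $I\to\infty$ and $\alpha'\uparrow\alpha$. For $k=1$, these polynomials are also available to the signed version.

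**(b)** Suppose first that $n\delta\to0$. Independently for each unit, replace $Y$ by $-\theta/\delta$ with probability $\delta/(1+\delta)$. All means become zero, and the law of the data changes by at most $n\delta$ in total variation. Hence $\Pr(\mathcal R\ne\emptyset)\le\alpha+o(1)$.

In the second case, write $v=[\Sigma^\circ]_2$ and $\zeta=Y-\mathbb E(Y\mid Z)$. Choose $\kappa\to0$ with $\kappa\ge1/n$ and $\kappa v/(n\delta^2)\to\infty$. Draw $w\sim\mathcal N(0,\sigma^2I_p)$, where $\sigma^2=\kappa/(npv)$.

Clip $w^{\mathsf T}\zeta$ to $[-\frac12,\frac12]$, subtract its conditional mean given $Z$, and call the result $h_w$. Then $P_w=(1+h_w)P$ is a probability law with the same marginal of $Z$ as $P$. Given $\zeta$, the variable $w^{\mathsf T}\zeta$ is centered normal with variance at most $4\kappa/\log n$. So $\mathbb E|h_w-w^{\mathsf T}\zeta|=o(n^{-2})$.

Call $w$ *good* if $\mathbb E_P|h_w-w^{\mathsf T}\zeta|\le n^{-2}$. This has probability $1-o(1)$. For good $w$, the law $P_w^{\otimes n}$ is within $O(1/n)$ in total variation of the signed measure $\{(1+w^{\mathsf T}\zeta)P\}^{\otimes n}$, and
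$$\theta_j(P_w)=\theta_j+(\Sigma^\circ w)_j+O(n^{-2}).$$
The variance of $(\Sigma^\circ w)_j$ is at least $c\kappa v/n$, which dominates both $\delta^2$ and $n^{-4}$. Therefore the events
$$E_j^\pm=\{w\text{ is good and }\pm\theta_j(P_w)>0\}$$
have probability $\frac12+o(1)$, uniformly in $j$.

Let $E$ be one of these events, and put $\Lambda_E=\mathbb E_w\{\prod_{i\le n}(1+w^{\mathsf T}\zeta_i)\mid w\in E\}$. With $w'$ an independent copy of $w$,
$$\mathbb E_P(\Lambda_E-1)^2=\mathbb E\big\{(1+w^{\mathsf T}\Sigma^\circ w')^n-1\mid w,w'\in E\big\}\le\frac{\mathbb E\exp(n|w^{\mathsf T}\Sigma^\circ w'|)-1}{\Pr(E)^2}.$$
Let $d_i$ be the eigenvalues of $\Sigma^\circ$, so that $n^2\sigma^4\sum_id_i^2=\kappa^2$. For each fixed real $z$,
$$\mathbb E\exp(zn\,w^{\mathsf T}\Sigma^\circ w')=\prod_i(1-z^2n^2\sigma^4d_i^2)^{-1/2}\to1 .$$
It follows that $\mathbb E_P(\Lambda_E-1)^2\to0$. So, conditionally on any $E_j^\pm$, the law of the data is within $o(1)$ in total variation of its law under $P$, uniformly in $j$.

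Finally, let $X_j^\pm$ equal $1/|\mathcal R|$ if $|\mathcal R|\ge xp$ and $j$ is reported with sign $\pm$, and let it be zero otherwise. Then $0\le X_j^\pm\le1/(xp)$, and these variables sum to $\mathbf 1\{|\mathcal R|\ge xp\}$. Averaging the FDR bound over $w$ gives
$$\alpha\ \ge\ \sum_j\sum_\pm\Pr(E_j^\pm)\,\mathbb E(X_j^\mp\mid E_j^\pm)\ \ge\ \tfrac12\Pr\nolimits_P(|\mathcal R|\ge xp)-o(1).\qquad∎$$
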